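# Truncated Least Squares for Spatially Dependent Data: A Short Proof by Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Krebs' rate-of-convergence theorem for the truncated least-squares estimator on mixing random fields. A small part of the design distribution is down-weighted, and a single matrix estimate then replaces the empirical process theory. The argument covers $\alpha$-mixing and $\beta$-mixing at once and improves both rates. We also prove the accompanying consistency theorem for linear sieves under $\alpha$-mixing and for general sieves under $\beta$-mixing. A counterexample shows that its remaining case, general sieves under $\alpha$-mixing, is false.

**AMS Subject Classification:** Primary: 62G08; Secondary: 60G60, 60B20.

## 1. Introduction

This article concerns regression for a random field $(X,Y)=\{(X(s),Y(s)):s\in\mathbb Z^N\}$ which takes values in $\mathbb R^d\times\mathbb R$ and has the same distribution at every site. Writing $\mu$ for the law of $X(s)$, we assume
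$$
Y(s)=m(X(s))+\varsigma(X(s))\,\varepsilon(s),\qquad s\in\mathbb Z^N, \tag{1.1}
$$
with $m,\varsigma\in L^2(\mu)$ and with centred errors of unit variance that are jointly independent of $X$. The function $m$ is estimated by a least-squares fit which is then truncated. Nothing is assumed about $\mu$.

For independent data, the theory of this estimator is developed in [11, Chapters 10 and 11]. Krebs [15] extends it to random fields with exponentially decreasing mixing coefficients. For $n$ observations and a linear space of dimension $K$, his Theorem 2.5 bounds the risk by a multiple of the approximation error plus a term of order
$$
\frac{K\log n}{n^{1/(2N)}}\quad\text{under $\alpha$-mixing},\qquad\quad
\frac{K(\log n)^{N+2}}{n}\quad\text{under $\beta$-mixing}. \tag{1.2}
$$
The two cases have separate proofs. Both use ghost samples and Vapnik–Chervonenkis bounds on covering numbers. The first also needs a Bernstein inequality for mixing sequences, and the second needs a coupling and a bound on the joint densities of pairs.

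Barrera and Gobet [2] treat $\beta$-mixing sequences, again by coupling and covering numbers. Two shorter approaches are known in other settings. The leave-one-out argument of Mourtada, Vaškevičius and Zhivotovskiy [18] allows any design distribution, but relies on an i.i.d. sample. Concentration of the Gram matrix, as in [5] and, for $\beta$-mixing data, in [4], requires a uniform bound on an orthonormal basis. No such bound is available for a general $\mu$.

We create this bound by multiplying $\mu$ with a weight that removes little mass. Since the estimator is truncated, the removed mass costs little. The trace exponential of the weighted Gram matrix can then be estimated one site at a time, and each step involves only covariances of bounded variables. This gives the order $K(\log n)^{N+1}/n$ under $\alpha$-mixing alone, which is smaller than both terms in (1.2). Beyond elementary facts, the proof uses only the Golden–Thompson inequality and the classical covariance inequalities.

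The ingredients have precedents. Our weight is a version, for general measures, of the row reweighting of Cohen, Lee, Musco, Musco, Peng and Sidford [6, Lemma 1], who combine it with a matrix Chernoff bound for independent sampling. We construct it by the iteration used for M-estimators of scatter, see [13]. The trace exponential recursion is due to Ahlswede and Winter [1]. For scalar $\alpha$-mixing sums, a similar recursion along spaced subsamples appears in Modha and Masry [17]. Our contribution is to combine these ideas into a distribution-free risk bound.

Section 2 states the results and compares them with [15]. Section 3 applies the rate to wavelets, and Section 4 contains the proofs. Appendix A states the classical results we quote. Appendix B constructs the counterexample.

## 2. Regression Estimation for Spatially Dependent Data

### 2.1. Notation and Definitions

Put $Z(s)=(X(s),Y(s))$ and let $P$ be its law. We write $\|\cdot\|$ for the norm of $L^2(P)$; for functions of $x$ alone it is the norm of $L^2(\mu)$. The coordinate function $(x,y)\mapsto y$ is denoted by $y$. For a finite set $I\subseteq\mathbb Z^N$, let
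$$
\|f\|_I^2=|I|^{-1}\sum_{s\in I}f(Z(s))^2 .
$$
Symmetric matrices are compared in the positive semidefinite order $\preceq$.

Distances on the lattice refer to the maximum norm. Let $J,J'\subseteq\mathbb Z^N$ range over all pairs of sets at distance at least $q$, and write $Z_J=(Z(s))_{s\in J}$. Then $\alpha(q)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(Z_J)$ and $B\in\sigma(Z_{J'})$. Likewise, $\beta(q)$ is the supremum of the total variation distance between the law of $(Z_J,Z_{J'})$ and the product of its two marginals.

**Condition 2.1.** There are $c_0,c_1>0$ such that, for all $q$,

- ($\alpha$) $\alpha(q)\le c_0e^{-c_1q}$, respectively
- ($\beta$) $\beta(q)\le c_0e^{-c_1q}$.

Condition ($\beta$) implies ($\alpha$). In [15] it also includes the bound on joint densities, which we do not need.

**Condition 2.2.** The class $\mathcal G$ is uniformly bounded. For every $\eta>0$ and every empirical measure $\nu$ of finitely many points, it can be covered by at most $H_{\mathcal G}(\eta)$ open balls of radius $\eta$ in $L^1(\nu)$.

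### 2.2. The Estimation Procedure

Let $I\subseteq\mathbb Z^N$ have $n\ge2$ elements, let $\mathcal F\subseteq L^2(\mu)$ be a class of functions, and let $\rho>0$. With $T_\rho u=\max(-\rho,\min(u,\rho))$, define
$$
\tilde m\in\operatorname*{arg\,min}_{f\in\mathcal F}\|y-f\|_I^2,\qquad \hat m=T_\rho\tilde m .
$$
Any measurable choice of the minimizer is allowed. For non-linear classes we adopt the usual conventions of [11]: a minimizer exists, and the suprema over the class are measurable.

Asymptotic statements refer, as in [15], to rectangles $I_k=\prod_{i=1}^N\{1,\dots,\ell_{k,i}\}$. Their longest side increases strictly with $k$, and $\min_i\ell_{k,i}\ge c\max_i\ell_{k,i}$ for a fixed $c>0$. We write $n_k,\mathcal F_k,\rho_k,\tilde m_k,\hat m_k$ for the corresponding objects. Note that $\sum_k n_k^{-2}<\infty$.

### 2.3. Consistency and Rate of Convergence

**Theorem 2.3.** Let the classes $\mathcal F_k$ be increasing with a union that is dense in $L^2(\mu)$, and let $\rho_k\to\infty$. Assume one of the following.

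(a) Condition ($\alpha$) holds, $\mathcal F_k$ is a linear space of dimension $K_k$, and $K_k\rho_k^2(\log n_k)^{N+1}/n_k\to0$.

(b) Condition ($\beta$) holds and the classes $T_{\rho_k}\mathcal F_k$ satisfy Condition 2.2. For every $\eta>0$, the numbers $\kappa_k(\eta)=\log H_{T_{\rho_k}\mathcal F_k}(\eta/(4\rho_k))$ tend to infinity and
$$
\kappa_k(\eta)\,\rho_k^4(\log n_k)^N/n_k\to0 .
$$

Then $\mathbb E\|\hat m_k-m\|^2\to0$. If, in addition, the field is stationary and, in case (b), $\rho_k^4(\log n_k)^{N+1}/n_k\to0$, then $\|\hat m_k-m\|\to0$ almost surely.

Part (b) contains the $\beta$-mixing half of [15, Theorem 2.3]. Part (a) contains the $\alpha$-mixing half of [15, Corollary 2.4], which is the form needed for wavelets.

For general classes under ($\alpha$), [15, Theorem 2.3] asserts weak consistency whenever $\kappa_k(\eta)\to\infty$ and
$$
\kappa_k(\eta)\,\rho_k^4(\log n_k)^2/n_k^{1/N}\to0\quad\text{for all }\eta>0. \tag{2.1}
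$$
It asserts strong consistency if, moreover, the field is stationary and $\rho_k^4(\log n_k)^4/n_k^{1/N}\to0$. Both assertions are false.

**Example 2.4.** Let $N\ge1$, $d=1$, $m=\varsigma=0$, $I_k=\{1,\dots,k\}^N$ and $\rho_k=\log n_k$ for $k\ge 3$. There are a stationary field $X$ with $\alpha(q)\le e^{-q}$ and increasing finite classes $\mathcal F_k$ with dense union such that:

1. Condition 2.2 holds with $\log H_{T_{\rho_k}\mathcal F_k}(\eta)=C(\log k+\eta^{-3})$;
2. almost surely, $\|\hat m_k-m\|^2\ge1/2$ for all large $k$, whichever minimizer is chosen.

Here $\kappa_k(\eta)$ is of order $(\log k)^3$ and $n_k^{1/N}=k$, so all the growth conditions above hold. The details are in Appendix B.

The gap lies in the proof of [15, Theorem A.4], where an inequality for a fixed function is applied to covering functions that depend on the sample. The same step occurs in [15, Proposition 5.4], on which the first rate in (1.2) rests. The example does not affect results for $\alpha$-mixing data that use bracketing numbers, such as [9].

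We now state the main theorem.

**Theorem 2.5.** Assume Condition ($\alpha$) and $|m|,|\varsigma|\le L$ $\mu$-almost everywhere. If the errors are correlated, assume that $\mathbb E|\varepsilon(s_0)|^{2+\gamma}<\infty$ for some site $s_0$ and some $\gamma>0$. Then there is a constant $C$ such that
$$
\mathbb E\|\hat m-m\|^2\le 6\inf_{f\in\mathcal F}\|f-m\|^2+C\rho^2\,\frac{K(\log n)^{N+1}}{n}
$$
for every set $I$ of $n\ge2$ sites, every linear space $\mathcal F\subseteq L^2(\mu)$ of dimension at most $K$, where $K\ge1$, and every $\rho\ge L$.

In [15, Theorem 2.5] the bound $L$ is known, and the proof truncates at $\rho=L$. For this choice our theorem implies both of its inequalities, which have the estimation terms (1.2) and the approximation constants $8$ and $16$. We need no restriction on the shape of $I$ or on the growth of $K$.

**Remark 2.6.** No such bound holds uniformly in $\rho$, so [15, Theorem 2.5] cannot be read with an arbitrary truncation sequence. Take $n_k=4^k$ independent uniform points in $[0,1]$, $m=0$, $\varsigma=1$, and independent random signs as errors. Choose disjoint intervals $A_j$ of length $2^{-j}$ and subintervals $B_j\subseteq A_j$ of length $4^{-j}$. Let $\mathcal F_k$ be spanned by $1_{A_j}+n_j\rho_j1_{B_j}$, $1\le j\le k$. With probability at least $1/16$, no point falls in $B_k$ and the errors of the points in $A_k$ have a non-zero sum. Then $|\hat m_k|=\rho_k$ on $B_k$, so the risk is at least $\rho_k^2/(16n_k)$.

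## 3. Linear Wavelet Regression with Spatially Dependent Data

The nearly optimal rate of [15, Corollary 3.6] now holds without $\beta$-mixing.

**Corollary 3.1.** In the setting of Theorem 2.5, let $X(s)\in[0,1)^d$ and let $m$ be Hölder continuous with exponent $a\in(0,1]$. Take $\rho=L$, and let $\mathcal F$ be spanned by the Haar scaling functions of level $j$ on $[0,1)^d$, where $2^j\asymp(n/(\log n)^{N+1})^{1/(2a+d)}$. Then
$$
\mathbb E\|\hat m-m\|^2=O\Big(\big((\log n)^{N+1}/n\big)^{2a/(2a+d)}\Big).
$$

*Proof.* We have $K=2^{jd}$. Replacing $m$ on each dyadic cube by one of its values there gives an approximation error $O(2^{-2aj})$. Insert both in Theorem 2.5. ∎

Apart from the logarithm, this is the optimal rate for independent data [19].

## 4. Proofs of the Results in Section 2

We use the following division of $I$. Given $\theta\in(0,1)$ and an integer $q\ge1$, set $r=\lceil\theta n/q^N\rceil$. Sort the sites by their residues modulo $q$. Cut each of the $q^N$ classes into groups of exactly $r$ sites, discarding at most $r-1$ sites per class. This yields disjoint groups $J_1,\dots,J_R$ with
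$$
|J_i|=r\ge\theta n/q^N,\qquad(1-\theta)n\le Rr\le n, \tag{4.1}
$$
and distinct sites of one group are at distance at least $q$.

In the next two statements, $V\subseteq L^2(P)$ is a linear space of functions of dimension at most $K$. Its elements of norm zero all vanish outside a single null set, which the sample avoids almost surely. We delete this set, so that $\|\cdot\|$ is a norm on $V$.

**Lemma 4.1.** For every $M>0$ there is a measurable function $w$ with values in $[0,1]$ such that
$$
\int(1-w)\,dP\le\frac KM\qquad\text{and}\qquad wf^2\le M\int wf^2\,dP\quad\text{for all }f\in V .
$$

*Proof.* Let $\varphi$ be a column vector whose entries form a basis of $V$. Starting from $w_0=1$, define
$$
A_j=\int w_j\,\varphi\varphi^\top dP,\qquad w_{j+1}=\frac{M}{M+\varphi^\top A_j^{-1}\varphi}.
$$
Each $w_j$ is positive, so each $A_j$ is positive definite. We have $w_1\le w_0$. Moreover, $w_j\le w_{j-1}$ implies $A_j\preceq A_{j-1}$ and hence $w_{j+1}\le w_j$. Thus $w_j$ decreases to a limit $w$.

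By definition, $w_{j+1}\,\varphi^\top A_j^{-1}\varphi=M(1-w_{j+1})\le M$. Integrating the equality gives
$$
M\int(1-w_{j+1})\,dP=\operatorname{tr}(A_j^{-1}A_{j+1})\le K .
$$
For $f=a^\top\varphi$, the Cauchy–Schwarz inequality gives
$$
w_{j+1}f^2\le w_{j+1}\,(\varphi^\top A_j^{-1}\varphi)\,(a^\top A_ja)\le M\int w_jf^2\,dP .
$$
Let $j\to\infty$ in both displays and use dominated convergence. ∎

The empirical norm dominates the weighted norm with high probability.

**Proposition 4.2.** Assume Condition ($\alpha$) and let $\theta\in(0,1)$. There is a deterministic function $w$ with values in $[0,1]$ such that
$$
\int(1-w)\,dP\le C_\theta\,\frac{K(\log n)^{N+1}}n \tag{4.2}
$$
and, with probability at least $1-5n^{-2}$,
$$
(1-\theta)^2\int wf^2\,dP\le\|f\|_I^2\qquad\text{for all }f\in V. \tag{4.3}
$$
The constant $C_\theta$ depends only on $\theta,N,c_0,c_1$.

*Proof.* If $K>n$, take $w=0$. Otherwise put $\tau=8\theta^{-1}\log n$ and let $q$ be the least positive integer with $\alpha(q)\le n^{-5}e^{-\tau}$. Then $q=O(\log n)$. Form the groups (4.1) and take $w$ from Lemma 4.1 with $M=\theta r/\tau$. Since $K/M\le8Kq^N\log n/(\theta^3n)$, we obtain (4.2).

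Every $h$ in the space $\sqrt w\,V$ satisfies $h^2\le M\|h\|^2$. We may assume that this space is not zero. Let $\psi$ be the column vector of an orthonormal basis of it. Taking $h=\psi(z)^\top\psi$ and evaluating at $z$ shows that $|\psi(z)|^2\le M$. Hence the matrices $U(s)=(\theta/M)\,\psi(Z(s))\psi(Z(s))^\top$ satisfy
$$
0\preceq U(s)\preceq\theta\,\mathrm{Id},\qquad\mathbb E\,U(s)=(\tau/r)\,\mathrm{Id}.
$$
In particular, $\tau/r\le\theta$.

Fix a group $\{s_1,\dots,s_r\}$. Put $S_j=U(s_1)+\dots+U(s_j)$ and $a_j=\mathbb E\operatorname{tr}e^{-S_j}$, so that $a_0\le K$. Since $e^{-u}\le1-(1-\theta/2)u$ on $[0,\theta]$, the Golden–Thompson inequality yields
$$
\operatorname{tr}e^{-S_j}\le\operatorname{tr}\big(e^{-S_{j-1}}e^{-U(s_j)}\big)\le\operatorname{tr}e^{-S_{j-1}}-(1-\theta/2)\operatorname{tr}\big(e^{-S_{j-1}}U(s_j)\big).
$$
The last trace is a sum of at most $K^2$ products of an entry of $e^{-S_{j-1}}$ and an entry of $U(s_j)$. These entries are bounded by $1$ in absolute value and depend on sets of sites at distance at least $q$. By Proposition A.2, the expectation of this trace is at least $(\tau/r)a_{j-1}-4K^2\alpha(q)$. Therefore
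$$
a_j\le\big(1-(1-\theta/2)\tau/r\big)a_{j-1}+4K^2\alpha(q),
$$
and by iteration $a_r\le Ke^{-(1-\theta/2)\tau}+4rK^2\alpha(q)$. Markov's inequality gives
$$
\mathbb P\big(\lambda_{\min}(S_r)<(1-\theta)\tau\big)\le e^{(1-\theta)\tau}a_r\le Kn^{-4}+4rK^2n^{-5}\le5rn^{-3}.
$$
Since $Rr\le n$, with probability at least $1-5n^{-2}$ this event occurs for none of the groups. In that case
$$
\frac1n\sum_{s\in I}\psi(Z(s))\psi(Z(s))^\top\succeq\frac{M}{\theta n}\,R(1-\theta)\tau\,\mathrm{Id}=(1-\theta)\frac{Rr}n\,\mathrm{Id}\succeq(1-\theta)^2\,\mathrm{Id}.
$$
Thus $\|f\|_I^2\ge\|\sqrt wf\|_I^2\ge(1-\theta)^2\|\sqrt wf\|^2$ for all $f\in V$. ∎

The main theorem follows directly.

*Proof of Theorem 2.5.* Given $X$, the noise vector $\xi=(\varsigma(X(s))\varepsilon(s))_{s\in I}$ is centred. We first check that its conditional covariance matrix has operator norm at most a constant $\sigma^2$ independent of $I$. This is clear if the errors are uncorrelated or if $p=\mu(\varsigma\ne0)$ is zero.

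Otherwise, consider $\zeta(s)=\varepsilon(s)1\{\varsigma(X(s))\neq0\}$. By (1.1) this is a fixed function of $Z(s)$. It is centred and has a finite moment of order $2+\gamma$. By independence, $\mathbb E\zeta(s)\zeta(t)=p_{st}\,\mathbb E\varepsilon(s)\varepsilon(t)$, where $p_{st}$ is the probability that both indicators equal one. Since $|p_{st}-p^2|\le\alpha(|s-t|)$, Proposition A.2 gives
$$
p^2\,|\mathbb E\varepsilon(s)\varepsilon(t)|\le\alpha(|s-t|)+C\alpha(|s-t|)^{\gamma/(2+\gamma)} .
$$
The right-hand side is summable in $t$. So we may take the row-sum bound $\sigma^2=L^2\sup_s\sum_t|\mathbb E\varepsilon(s)\varepsilon(t)|$.

Let $f^*$ minimize $\|f-m\|$ over $\mathcal F$, and put $g=\tilde m-f^*\in\mathcal F$. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the vectors $(f(X(s)))_{s\in I}$, $f\in\mathcal F$. It depends only on $X$ and has rank at most $K$. At the design points, $g=\Pi(m-f^*)+\Pi\xi$. Conditioning on $X$, we obtain
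$$
\mathbb E\|g\|_I^2\le\|f^*-m\|^2+\sigma^2K/n. \tag{4.4}
$$

Apply Proposition 4.2 with $V=\mathcal F$ and $\theta=1/4$. On the event (4.3) we have $\int wg^2\,dP\le2\|g\|_I^2$. Since $|m|\le\rho$, the error $|\hat m-m|$ is at most $2\rho$ and also at most $|g|+|f^*-m|$. Hence, on this event,
$$
\begin{aligned}
\|\hat m-m\|^2&\le\int w\,\big(2g^2+2(f^*-m)^2\big)\,dP+4\rho^2\int(1-w)\,dP\\
&\le4\|g\|_I^2+2\|f^*-m\|^2+4\rho^2\int(1-w)\,dP .
\end{aligned}
$$
The complementary event contributes at most $20\rho^2n^{-2}$ to the risk. With (4.2) and (4.4) we conclude that
$$
\mathbb E\|\hat m-m\|^2\le6\|f^*-m\|^2+\frac{4\sigma^2K}n+4C_{1/4}\,\rho^2\frac{K(\log n)^{N+1}}n+\frac{20\rho^2}{n^2}.
$$
As $\rho\ge L$, this is the assertion. ∎

We turn to consistency. In case (b) we use the standard comparison with an independent sample, cf. [21] and [2].

*Proof of Theorem 2.3.* We drop the index $k$ from $I,n,\rho$ and write $T=T_\rho$. Fix $\theta\in(0,1)$ and set
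$$
\Delta_k=\Big(\|Ty-\hat m_k\|^2-(1-\theta)^{-2}\|y-\tilde m_k\|_I^2\Big)_+\le4\rho^2 .
$$
We first show that $\mathbb E\Delta_k\to0$, and that $\Delta_k\to0$ almost surely under the additional assumptions. In both cases we use $|Ty-\hat m_k|\le\min(2\rho,|y-\tilde m_k|)$.

*Case (a).* Apply Proposition 4.2 to the span of $\mathcal F_k$ and $y$. With probability at least $1-5n^{-2}$ we have $\Delta_k\le4\rho^2\int(1-w)\,dP$, and this bound tends to zero. Both claims follow, because $\rho^2n^{-2}\to0$ and $\sum_kn_k^{-2}<\infty$.

*Case (b).* Form the groups (4.1) with the least $q\ge1$ such that $\beta(q)\le n^{-3}$. Put
$$
D_i=\sup_{f\in\mathcal F_k}\big|\,\|Ty-Tf\|^2-\|Ty-Tf\|_{J_i}^2\big| .
$$
Averaging over the groups and using $Rr\ge(1-\theta)n$ gives $\Delta_k\le R^{-1}\sum_iD_i$.

The functions $(Ty-Tf)^2$ take values in $[0,B]$ with $B=4\rho^2$. Their empirical $L^1$ covering numbers at radius $\eta$ are at most $e^{\kappa_k(\eta)}$, because $u\mapsto(Ty-Tu)^2$ is $4\rho$-Lipschitz. Since $q=O(\log n)$, the assumptions give $\kappa_k(\eta/8)=o(r/B^2)$ and $r/B^2\to\infty$.

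Splitting off one site at a time shows that the law of $Z_{J_i}$ is within $r\beta(q)$ of $P^{\otimes r}$ in total variation. Fix $\eta>0$. Under $P^{\otimes r}$, Proposition A.3 bounds the probability of $\{D_i>u\}$ by $8\exp(-ru^2/(256B^2))$ for all $u\ge\eta$, once $k$ is large. Integration and a union bound, respectively, give
$$
\mathbb E\Delta_k\le\eta+\frac{128B}{\sqrt r}+\frac B{n^2},\qquad
\mathbb P(\Delta_k>\eta)\le8n\exp\Big(-\frac{r\eta^2}{256B^2}\Big)+\frac1{n^2}.
$$
The first bound tends to $\eta$. Under the additional growth condition, $r/(B^2\log n)\to\infty$, so the second is summable in $k$. Both claims follow.

*Conclusion.* By (1.1), $\|y-f\|^2=\|y-m\|^2+\|f-m\|^2$ for every $f\in L^2(\mu)$. Fix $f\in\bigcup_k\mathcal F_k$. For large $k$ we have $\|y-\tilde m_k\|_I\le\|y-f\|_I$, and so
$$
\begin{aligned}
\|y-m\|^2+\|\hat m_k-m\|^2&\le\frac{\|Ty-\hat m_k\|^2}{1-\theta}+\frac{\|y-Ty\|^2}\theta\\
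&\le\frac{\|y-f\|_I^2}{(1-\theta)^3}+\frac{\Delta_k}{1-\theta}+\frac{\|y-Ty\|^2}\theta .
\end{aligned}
$$
The last term tends to zero, and $\mathbb E\|y-f\|_I^2=\|y-f\|^2$. Take expectations and let $k\to\infty$. Then let $f\to m$ and $\theta\to0$ along sequences. This proves convergence in mean.

The same argument gives almost sure convergence once we know that, under stationarity, the averages of $h=(y-f)^2$ over $I_k$ converge almost surely to $\int h\,dP$. For $N=1$ this is Proposition A.4. For $N\ge2$ we have $\sum_kn_k^{-1}<\infty$. For fixed $b$, the averages of $\min(h,b)$ have variance $O(n_k^{-1})$ by Proposition A.2, so they converge almost surely to their mean. The average of $(h-b)_+$ over $I_k$ is at most $c^{-N}$ times its average over the cube $\{1,\dots,\max_i\ell_{k,i}\}^N$. By Proposition A.4, its upper limit is therefore at most $c^{-N}\int(h-b)_+\,dP$. Let $b\to\infty$. ∎

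## Appendix A. Classical Inequalities and Limit Theorems

Theorem 2.5 uses only the first two of the following results. The last one is needed only for Example 2.4.

**Proposition A.1** (Golden [10], Thompson [20]). For real symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

**Proposition A.2** (Ibragimov [12], Davydov [8]). Let $U$ and $W$ be real functions of $Z_J$ and $Z_{J'}$, where $J$ and $J'$ are at distance at least $q$. Then
$$
|\operatorname{Cov}(U,W)|\le4\alpha(q)\|U\|_\infty\|W\|_\infty,\qquad
|\operatorname{Cov}(U,W)|\le12\,\alpha(q)^{\gamma/(2+\gamma)}\|U\|_{2+\gamma}\|W\|_{2+\gamma}.
$$

**Proposition A.3** (Pollard; see [11, Theorem 9.1]). Let $Z_1,\dots,Z_r$ be i.i.d. Let $\mathcal G$ be a class of functions with values in $[0,B]$ whose empirical $L^1$ covering numbers at radius $u/8$ are at most $H$. Then
$$
\mathbb P\Big(\sup_{g\in\mathcal G}\Big|\frac1r\sum_{i=1}^rg(Z_i)-\mathbb Eg(Z_1)\Big|>u\Big)\le8He^{-ru^2/(128B^2)} .
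$$

**Proposition A.4** (Wiener's ergodic theorem; see [16, Section 6.2]). If $Z$ is stationary with $\alpha(q)\to0$, and hence ergodic, and if $h\in L^1(P)$, then the averages of $h(Z(s))$ over $\{1,\dots,\ell\}^N$ converge almost surely to $\int h\,dP$.

The maximal correlation $\varrho(\mathcal A,\mathcal B)$ of two $\sigma$-algebras is the supremum of the correlations between square-integrable variables measurable with respect to them. It bounds $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ for $A\in\mathcal A$ and $B\in\mathcal B$.

**Proposition A.5** (Csáki and Fischer [7]; see also [3]). If the $\sigma$-algebras $\mathcal A_i\vee\mathcal B_i$, $i\in\mathbb N$, are independent, then $\varrho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\sup_i\varrho(\mathcal A_i,\mathcal B_i)$.

## Appendix B. Details on Example 2.4

We construct clusters of points which lie in one small ball, although disjoint parts of a cluster have a very small maximal correlation. The underlying space is a quotient of a Hamming space by a code. The use of such quotients, and the Fourier argument in Step 2, are inspired by Khot and Naor [14, Section 3.1]. In Steps 1 to 3 we fix $k\ge3$ and put $n=k^N$.

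**Step 1: the space.** Let $D$ be an odd prime. Let $\mathcal C\subseteq\mathbb F_D^D$ consist of the value tables of the polynomials of degree less than $D/2$. Equip $G=\mathbb F_D^D/\mathcal C$ with the metric $\operatorname{dist}$, the least normalized Hamming distance between representatives. We need three facts.

- A non-zero word of $\mathcal C$ has more than $D/2$ non-zero letters. Hence normalized Hamming distances up to $1/4$ are preserved in $G$, and every ball of radius $1/8$ in $G$ lifts isometrically to $\mathbb F_D^D$.
- By interpolation, any $(D+1)/2$ letters of a word of $\mathcal C$ can be prescribed. Hence a non-trivial character $\chi$ of $\mathbb F_D^D$ that is trivial on $\mathcal C$ depends on a set $\operatorname{supp}\chi$ of more than $D/2$ positions.
- A ball of radius $1/4$ in $G$ has uniform measure at most $2^DD^{D/4}/D^{(D-1)/2}$, which tends to zero as $D\to\infty$.

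**Step 2: a cluster.** Let $W$ be a uniform word and let $p=1/100$. For each $u\in I_k$, copy $W$ and replace each letter, with probability $p$, by a fresh uniform letter. All these choices are independent. Let $\xi_u\in G$ be the class of the resulting word; it is uniform on $G$. We call $(\xi_u)_{u\in I_k}$ a cluster with centre $W+\mathcal C$. We claim that, for disjoint $J,J'\subseteq I_k$,
$$
\varrho\big(\sigma(\xi_u:u\in J),\sigma(\xi_u:u\in J')\big)\le(1-p^n)^{D/4}. \tag{B.1}
$$

Let $a$ and $b$ be centred functions of unit variance of the two subfamilies. They are conditionally independent given $W$, so $\mathbb E[ab]=\mathbb E[g(W)b]$ with $g(W)=\mathbb E[a\mid W]$. The function $g$ is centred, has norm at most one, and is invariant under translation by $\mathcal C$. So its Fourier expansion contains only characters with $|\operatorname{supp}\chi|>D/2$.

Let $E$ be the set of positions replaced in all $n$ copies. It contains each position independently with probability $p^n$. Let $\mathcal H$ be generated by all replacement decisions, all fresh letters, and the letters of $W$ outside $E$. Then $b$ is $\mathcal H$-measurable. Conditioning on $\mathcal H$ removes exactly those characters whose support meets $E$. By the Cauchy–Schwarz inequality and Parseval's identity,
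$$
|\mathbb E[ab]|^2\le\mathbb E\big|\mathbb E[g(W)\mid\mathcal H]\big|^2=\sum_\chi|\hat g(\chi)|^2(1-p^n)^{|\operatorname{supp}\chi|}\le(1-p^n)^{D/2}.
$$
This proves (B.1).

**Step 3: the functions.** Call $x=(x_u)\in G^{I_k}$ *spread* if its entries have pairwise distances greater than $1/4$. Let $\Lambda(v)=\min(1,(50v-1)_+)$, which is $0$ for $v\le1/50$ and $1$ for $v\ge1/25$. For $z\in G$, set
$$
f_z(x)=\begin{cases}\Lambda\big(\min_u\operatorname{dist}(x_u,z)\big)&\text{if $x$ is spread},\\ 1&\text{otherwise.}\end{cases}
$$
We bound the covering numbers of this class independently of $D$. Fix a probability measure $\nu$ and $\eta\in(0,1)$.

Call $z$ *heavy* if $\nu(f_z\ne1)\ge\eta$. The constant $1$ covers all the other $f_z$. Choose a maximal family of heavy points $z_i$ with pairwise distances greater than $2/25$. Each $x$ lies in at most $n$ of the sets $\{f_{z_i}\ne1\}$, so the family has at most $n/\eta$ members. Every heavy point is within $2/25$ of one of them.

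Fix $i$ and consider all $z$ within $2/25$ of $z_i$. Since $3/25<1/8$, we have $f_z(x)=1$ unless $x$ is spread and has an entry $x^*$ within $1/8$ of $z_i$. Let $Q$ be the set of such $x$. On $Q$ the entry $x^*$ is unique and $f_z(x)=\Lambda(\operatorname{dist}(x^*,z))$.

Lift the ball of radius $1/8$ around $z_i$ isometrically. Encode a word $v$ by the unit vector $e(v)=D^{-1/2}(1\{v_j=l\})_{j,l}$. Then
$$
\operatorname{dist}(x^*,z)=1-\langle e(x^*),e(z)\rangle .
$$
The matrix $\int_Qe(x^*)e(x^*)^\top d\nu$ has trace at most one. With $\delta=\eta/200$, its eigenvectors with eigenvalues above $\delta^2$ therefore span a space of dimension at most $\delta^{-2}$. Project $e(z)$ onto this space and round to a $\delta$-net of its unit ball, of size at most $(3/\delta)^{\delta^{-2}}$. This changes the inner product by at most $2\delta$ in $L^2(\nu|_Q)$, and so changes $f_z$ by at most $100\delta<\eta$ in $L^1(\nu)$. Altogether, the covering number is at most
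$$
1+(n/\eta)(3/\delta)^{\delta^{-2}}\le\exp\big(C(\log k+\eta^{-3})\big), \tag{B.2}
$$
where $C$ depends only on $N$.

**Step 4: the field.** For each $k\ge3$ we use a prime $D_k$, chosen below, and the corresponding space $G_k$. Take independent clusters $(\xi_u^{k,t})_{u\in I_k}$ for all $k\ge3$ and $t\in\mathbb Z^N$. Place the point $\xi_u^{k,t}$ at the site $t+u$, that is, set
$$
X^k(s)=(\xi_u^{k,s-u})_{u\in I_k},\qquad X(s)=(X^k(s))_{k\ge3}.
$$
This field is stationary. Its state space is a countable product of finite sets, which we identify with a Cantor subset of $\mathbb R$. The entries of $X^k(s)$ come from distinct clusters, so they are independent and uniform. By Step 1 and the law of large numbers, we can choose $D_k$ so large that:

1. the right-hand side of (B.1) is at most $e^{-k}$;
2. $\mathbb P(f_z(X^k(s))=1)\ge1/2$ for every $z\in G_k$;
3. with probability at least $1-2^{-k}$, every $X^k(s)$ with $s\in I_k$ is spread, and every point of the cluster $(k,0)$ is within $1/50$ of its centre.

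Two sets of sites at distance at least $q\ge1$ see disjoint parts of each cluster. They can both meet a cluster of level $k$ only if $k>q$. Property 1 and Proposition A.5 thus give $\alpha(q)\le e^{-q}$.

**Step 5: the sieve.** Regard each $f_z$ with $z\in G_j$ as a function of the component $X^j$, and extend it by $1$ outside the Cantor set. Let $h_1,h_2,\dots$ be a dense sequence in $L^2(\mu)$ of functions that vanish nowhere. Define
$$
\mathcal F_k=\{h_1,\dots,h_k\}\cup\{f_z:z\in G_j,\ 3\le j\le k\}.
$$
These classes are finite and increasing, and their union is dense. Summing (B.2) over $j$ gives the covering bound of Example 2.4, after enlarging $C$.

By the Borel–Cantelli lemma, the event in property 3 occurs for all large $k$ almost surely. On this event, let $z$ be the centre of the cluster $(k,0)$. For each $s\in I_k$, the point $\xi_s^{k,0}$ is an entry of $X^k(s)$, so $f_z(X(s))=0=Y(s)$. Every least-squares minimizer therefore vanishes on the sample and cannot be one of the $h_j$. Hence it is one of the functions $f_{z'}$. These are unchanged by truncation at $\rho_k\ge1$, and property 2 gives $\|\hat m_k-m\|^2\ge1/2$. ∎
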